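# RefreshUCB: The Minimax Price of Freezing the Representation in Multi-Task Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-task bandit algorithms estimate a shared representation once and then freeze it. We determine the cost of freezing and the value of each further update. The setting has $T$ concurrent linear bandits of dimension $d$ and horizon $N$, whose parameters span at most $r$ dimensions. The tasks may pool their data $K$ times and adapt freely to their own data in between. For the unit ball and preset pooling times, we find the minimax regret for every $K$, $r$, $T$ and $N\ge d^2$, up to logarithmic factors. A polynomial-time algorithm attains it without diversity, incoherence or signal-strength assumptions. For $K=1$ and $N\ge d^4$ the rate is
$$\widetilde\Theta\Big(\sqrt N\,\big[rT+d\,r^{1/4}T^{3/4}+r^{1/4}(dT)^{7/8}\big]\Big),$$
and this is also the worst-case rate over all fixed action sets. At constant rank, matching a learner that knows the representation takes $d^7$ tasks with one update, $d^{13/3}$ with two, and $d^2$ with unlimited updates.

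## 1. Introduction

If a shared $r$-dimensional representation is known, the regret of a linear bandit task falls from about $d\sqrt N$ to $r\sqrt N$. A common way to seek this gain is to explore, estimate the representation from the pooled data, and let each task continue alone. The RepUCB algorithm of Lin and Moothedath [1] has this form, as do the explore-then-commit algorithms of [2, 3].

The guarantees for these algorithms require every shared direction to be strong enough to be found during exploration. In [1], this requirement appears as a condition on the noise-to-signal ratio. However, a direction can be too weak to find early and still matter over the whole horizon. We ask whether a better one-shot algorithm could remove such conditions and, if not, how often the representation must be refreshed.

**Contributions:** We define an explicit quantity $\rho_K$ and prove that the minimax regret with $K$ refreshes on the unit ball is $\widetilde\Theta(T\rho_K)$.

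- Theorem 3.3 attains this rate in polynomial time, for every reward matrix of rank at most $r$.
- Theorem 3.5 attains the one-refresh rate on every fixed action set.
- Theorem 4.4 proves the matching lower bound against unlimited computation, messages and local adaptivity. If $r\ge K+1$, it holds even when a server watches all rewards and decides when to refresh.
- Section 5 computes the exponents. Every freeze-once algorithm loses a factor $(d/r)^{5/8}$ at $T=d^2/r$.

**Related Work:** Without limits on pooling, the lower bound $\Omega(rT\sqrt N+d\sqrt{rTN})$ appears in [2, 4]. Hu et al. [4] obtain $\widetilde O(T\sqrt{drN}+d\sqrt{rTN})$ by solving a non-convex problem in every round. Yang et al. [3] match the lower bound on the ball with one refresh, assuming unit-norm parameters and a well-conditioned reward matrix. Our results show that one refresh does not suffice once these assumptions are dropped. The algorithm of [5] refits in epochs under distributional assumptions, and [6] removes task diversity for tasks that arrive sequentially.

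Ordinary batched bandits need only $O(\log\log N)$ batches [7, 8]. Our communication model follows the collaborative model of [9, 10], in which all agents face the same instance.

Our algorithm builds on the noisy power method [11], its use in bandits [12], and the curvature argument of [13]. Lattimore and Hao [14] separated adaptive from non-adaptive exploration in phase retrieval. Recursive bounds on the overlap with a hidden direction appear in [15, 16]. Our lower bound uses integration by parts in the style of the van Trees inequality [17]. Its new element is a matrix potential that counts learned directions, which gives the sharp dependence on $r$ despite local adaptivity.

## 2. Problem Formulation and Notations

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The letters $c,C$ denote absolute constants. Set
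$$D=d/r,\qquad a=d\sqrt{r/T},\qquad \Lambda=K+\log(3dTN).$$
The symbols $\lesssim$, $\gtrsim$ and $\widetilde\Theta$ hide factors $C\Lambda^C$. These are logarithmic for $K=O(\log d)$, and Corollary 5.2 shows that more refreshes are never needed.

A random matrix $E$ is *sub-Gaussian* if $u^\top Ev$ is centered and 1-sub-Gaussian for all unit $u,v$. The function $\phi(z)=z/(1+z)$ is operator monotone on $(-1,\infty)$.

**Problem Setting:** In round $n\in[N]$, task $t\in[T]$ plays $x_{n,t}\in\mathcal X$ and observes $y_{n,t}=x_{n,t}^\top\theta_t+\eta_{n,t}$. The regret is
$$\mathcal R=\sum_{t,n}\Big(\max_{x\in\mathcal X}x^\top\theta_t-x_{n,t}^\top\theta_t\Big).$$
Except in Section 3.3, $\mathcal X$ is the unit ball of $\mathbb R^d$.

**Assumption 2.1.** The matrix $\Theta=[\theta_1\cdots\theta_T]$ has rank at most a known $r\le\min\{d,T\}$, and $\|\theta_t\|\le1$ for all $t$.

**Assumption 2.2.** The noises are independent, centered and 1-sub-Gaussian, and $N\ge d^2$.

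A *$K$-refresh policy* has refresh times $0=\tau_0\le\tau_1\le\dots\le\tau_K\le\tau_{K+1}=N$. For $\tau_k<n\le\tau_{k+1}$, the action $x_{n,t}$ is a function of a shared random seed, all rewards through round $\tau_k$, and the later rewards of task $t$.

The times are *preset* if they are deterministic. They are *monitored* if they are arbitrary stopping times of the joint history. Let $\mathcal R^\star_K$ be the minimax expected regret over policies with preset times. For any fixed tuning, RepUCB is such a policy with $K=1$.

**The Rate:** For positive numbers $N_1\le\dots\le N_k$, put $\varepsilon_0=\infty$ and
$$\varepsilon_k^2=\max\Bigg\{\frac{a^2}{N_k},\ \ ra\min_{1\le l\le k}\bigg(\frac{\sqrt D}{N_kN_{k-1}\cdots N_{k-l+1}}\bigg)^{1/l}\Bigg\}.\tag{1}$$
This will turn out to be the parameter norm below which refreshes at times $N_1,\dots,N_k$ cannot reveal the representation. Given a per-task regret budget $\rho$, define recursively
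$$N_{k+1}=\max\{\rho,\ \rho^2/d^2,\ \rho/\varepsilon_k\},\qquad k\ge0.\tag{2}$$
By induction, $\varepsilon_k$ is nonincreasing in $k$ and $N_k$ is nondecreasing in $k$. Each $N_k$ is continuous and increasing in $\rho$. Let
$$\rho_K=\min\{\rho\ge r\sqrt N:\ N_{K+1}\ge N\}.$$
Then $d\le\rho_K\le d\sqrt N$.

## 3. RefreshUCB: UCB with a Rarely Refreshed Representation

Each epoch has three steps. The tasks first run OFUL [18], using the current representation once learning alone becomes too expensive. They then replay their actions with small perturbations. Finally, the server uses the responses for one step of subspace iteration.

For a matrix $Y$ with $m$ columns, $\operatorname{orth}(Y)$ is an orthonormal basis of its range, padded with zero columns to width $m$. Each $Z$ below is a fresh standard Gaussian matrix.

> **Algorithm 1: RefreshUCB**
>
> Set $\rho=\rho_K$, take $N_k$ from (2), and let $m=\lceil Cr\Lambda\rceil$. Initialize $h_{0,t}^2=1/2$ and $\widehat B_0=\operatorname{orth}(Z)\in\mathbb R^{d\times m}$. For $k=1,2,\dots$, until round $N$:
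>
> 1. List each nonzero column of $\widehat B_{k-1}$ $\lceil N_k/m\rceil$ times, and each coordinate vector $\lceil N_k/d\rceil$ times. Call the list $z_1,\dots,z_{M_k}$.
> 2. **UCB.** Each task runs a fresh OFUL for $M_k$ rounds. It uses the whole ball if $N_k=N_1$, and the unit ball of $\operatorname{range}(\widehat B_{k-1})$ otherwise. Let $v_1,\dots,v_{M_k}$ be its unit actions and $\bar y$ the positive part of its total reward. Set $h^2=h_{k,t}^2=\min\{h_{k-1,t}^2,\ \rho/\bar y\}$.
> 3. **Probing.** For each $i$, play the two actions $\sqrt{1-h^2}\,v_i\pm h(I-v_iv_i^\top)z_i$. From their rewards $y^\pm$, form
> $$o_i=\frac{y^+-y^-}{2}+\frac{h\,v_i^\top z_i}{\sqrt{1-h^2}}\cdot\frac{y^++y^-}{2}.$$
> 4. **Refresh.** Average repeated probes. This gives $Y_1\in\mathbb R^{T\times m}$ from the columns of $\widehat B_{k-1}$, with zeros for zero columns, and $Y_2\in\mathbb R^{d\times T}$ from the coordinate vectors. Set
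> $$Q=\operatorname{orth}\big(Y_1+\sqrt{m/N_k}\,Z\big),\qquad \widehat B_k=\operatorname{orth}\big(Y_2Q+\sqrt{d/N_k}\,Z\big).$$

Since $N_k\ge d$, we have $N_k\le M_k\le4N_k$. Since $N_{K+1}\ge N$, there are at most $K$ refreshes, all at preset times. On a ball, OFUL maximizes a norm over an ellipsoid, which is a trust-region problem. The algorithm therefore runs in polynomial time.

Let $\Theta_k=\Theta\operatorname{diag}(h_{k,1},\dots,h_{k,T})$ and $P_k=\widehat B_k\widehat B_k^\top$. Given the history before step 3, $o_i$ equals $h_{k,t}z_i^\top\theta_t$ plus independent 1-sub-Gaussian noise. Hence
$$Y_1=\Theta_k^\top\widehat B_{k-1}+\sqrt{m/N_k}\,E_1,\qquad Y_2=\Theta_k+\sqrt{d/N_k}\,E_2,\tag{3}$$
where $E_1,E_2$ are conditionally independent and sub-Gaussian.

### 3.1 Construction of the Representation

The matrix $\Theta_k$ changes between epochs and need not have a spectral gap, so we do not track a subspace distance. Instead, say that an orthogonal projector $P$ *$(q,\lambda)$-covers* a matrix $A$ if
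$$A^\top PA\succeq q\,(A^\top A-\lambda I).$$
This property survives multiplying $A$ on the right by a contraction. For $q=1$, it says that $\|(I-P)A\|^2\le\lambda$.

**Lemma 3.1.** Let $A$ have $p$ columns and rank at most $r$. Let $X$ have $m\ge Cr$ columns, with $P=XX^\top$ a projector. Let $P'$ project onto the range of $Y=A^\top X+\sigma(E+Z)$, where $E$ is sub-Gaussian and independent of $Z$.

With probability at least $1-Ce^{-cm}$, the following holds for all $q\ge0$ and $\lambda>0$. If $P$ $(q,\lambda)$-covers $A$, then $P'$ $(q',\lambda)$-covers $A^\top$, where
$$q'=\min\Big\{1,\ c_0\,\frac{\max\{m,\ q\lambda/\sigma^2\}}{p+m}\Big\}$$
and $c_0\in(0,1]$ is absolute.

*Proof.* Let $A=U\Sigma V^\top$ be a reduced SVD. Put $F_0=\Sigma U^\top X$ and $F=V^\top Y=F_0+\sigma V^\top(E+Z)$. With the stated probability, the standard net argument [19, Ch. 4] gives
$$\sigma^2\|E+Z\|^2\le\omega:=C\sigma^2(p+m),\qquad\|F-F_0\|^2\le C\sigma^2m.$$
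Given $E$, the kernel of $F_0+\sigma V^\top E$ has dimension at least $m-r$. On this kernel, $F/\sigma$ is a standard Gaussian matrix with at most $r$ rows. Its least singular value is at least $c\sqrt m$ with the stated probability, so $FF^\top\succeq c\sigma^2mI$. Consequently,
$$F_0F_0^\top\preceq2FF^\top+C\sigma^2mI\preceq C'FF^\top.$$

Since $Y^\top Y\preceq F^\top F+\omega I$, we have $P'\succeq Y(F^\top F+\omega I)^{-1}Y^\top$. Therefore
$$V^\top P'V\succeq\phi(FF^\top/\omega).$$
The bound $FF^\top\succeq c\sigma^2mI$ now gives the claim with $q'=cm/(p+m)$.

For the other term, covering gives $F_0F_0^\top\succeq q(\Sigma^2-\lambda I)$. As $FF^\top\succeq0$, it follows that $FF^\top/\omega\succeq\alpha(\Sigma^2/\lambda-I)$ with $\alpha=\min\{1,cq\lambda/\omega\}$. For $z>0$,
$$\phi(\alpha(z-1))-\frac{\alpha(z-1)}z=\frac{\alpha(1-\alpha)(z-1)^2}{z\,(1+\alpha(z-1))}\ge0.$$
Operator monotonicity yields $\Sigma V^\top P'V\Sigma\succeq\alpha(\Sigma^2-\lambda I)$. Conjugating by $U$ gives $AP'A^\top\succeq\alpha(AA^\top-\lambda I)$. ∎

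**Theorem 3.2.** With probability at least $1-1/(TN)$, every refresh $k$ satisfies
$$\sum_t h_{k,t}^2\,\|(I-P_k)\theta_t\|^2\le C\Lambda^2\,T\varepsilon_k^2.$$

*Proof.* Fix $k$, and put
$$\lambda=\frac{C\Lambda^2T\varepsilon_k^2}{r},\qquad s_j=\frac{N_j\varepsilon_k^2}{a^2},\qquad g_j=\Big(\frac{N_j\varepsilon_k^2}{ra}\Big)^2.$$
The amplitudes $h_{j,t}$ do not increase, so a projector that covers $\Theta_{j-1}$ also covers $\Theta_j$.

Apply Lemma 3.1 to the initialization with $X=0$. Then apply it twice in each epoch $j$, to $\Theta_j$ and to $\Theta_j^\top$, using (3). This shows that $P_j$ $(q_j,\lambda)$-covers $\Theta_j$, where, for $C$ large enough,
$$q_j\ge\frac{c_0}{2D}\quad(j\ge0),\qquad q_j\ge\min\Big\{1,\ s_j,\ \frac2{c_0}\,g_jq_{j-1}\Big\}\quad(j\ge1).$$

By (1), $s_k\ge1$ and some product $g_{k-l+1}\cdots g_k$ is at least $D$. Let $j_0$ be the first index with $g_{j_0}\ge1$. Since the $g_j$ are nondecreasing, $j_0\le k$ and $g_{j_0}\cdots g_k\ge D$. We claim that
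$$q_j\ge\min\{1,\ s_j,\ g_{j_0}\cdots g_j/D\}\qquad(j_0\le j\le k).$$
The case $j=j_0$ follows from $q_{j_0-1}\ge c_0/(2D)$. The induction step follows from $g_j\ge1$ and $g_js_{j-1}=g_{j-1}s_j^2/s_{j-1}\ge s_j$.

Hence $q_k=1$, and $\|(I-P_k)\Theta_k\|_F^2\le r\lambda$. ∎

### 3.2 Regret Analysis

**Theorem 3.3.** Under Assumptions 2.1 and 2.2, RefreshUCB has $\mathbb E\,\mathcal R\lesssim T\rho_K$.

*Proof.* Consider a $p$-dimensional unit ball and a parameter of norm at most one. With probability $1-\delta$, OFUL has regret at most $Cp\sqrt n\log(2n/\delta)$ over $n$ rounds [18, Theorem 3].

We work on the event that these bounds and Theorem 3.2 hold, and that the noise sum in each UCB stage has magnitude at most $C\sqrt{N\Lambda}\le C\sqrt\Lambda\,\rho$. The complement has probability $O(1/(TN))$ and contributes $O(1)$.

*UCB stages.* A stage on the whole ball costs each task $\lesssim\min\{N_1,d\sqrt{N_1}\}=\rho$.

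Otherwise the stage belongs to an epoch $k+1$ with $N_{k+1}=\rho/\varepsilon_k$. On the range of $P_k$, rewards are exactly linear with parameter $P_k\theta_t$. Task $t$ therefore pays
$$\lesssim r\sqrt N+N_{k+1}\big(\|\theta_t\|-\|P_k\theta_t\|\big).$$
Put $\delta_t=\|(I-P_k)\theta_t\|$. The difference in parentheses is at most $\min\{\|\theta_t\|,\ \delta_t^2/\|\theta_t\|\}$. The amplitude rule gives
$$h_{k,t}^{-2}\le C\sqrt\Lambda+4N_k\|\theta_t\|/\rho\lesssim1+\|\theta_t\|/\varepsilon_k.$$
Treating $\|\theta_t\|\le\varepsilon_k$ and $\|\theta_t\|>\varepsilon_k$ separately, we obtain
$$\|\theta_t\|-\|P_k\theta_t\|\lesssim\varepsilon_k+h_{k,t}^2\delta_t^2/\varepsilon_k.$$
By Theorem 3.2, the sum over $t$ is $\lesssim T\varepsilon_k$. The stage thus costs $\lesssim T\rho$.

*Probing stages.* The $i$-th pair costs $2\|\theta_t\|-2\sqrt{1-h^2}\,v_i^\top\theta_t$. The total for task $t$ is twice its regret in the preceding UCB stage, plus
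$$2\big(1-\sqrt{1-h^2}\big)\sum_iv_i^\top\theta_t\le2h^2\big(\bar y+C\sqrt\Lambda\,\rho\big)\lesssim\rho.$$
A stage cut short by the horizon costs no more. Summing over at most $K+1$ epochs proves the theorem. ∎

**Remark:** Tasks with large rewards probe with small amplitude and so carry little weight in Theorem 3.2. By curvature, these same tasks lose little from representation error. This balance is what removes the need for assumptions on the norms or the spectrum.

### 3.3 One Refresh on Arbitrary Action Sets

In this subsection, $\mathcal X$ is any compact subset of the unit ball. It may differ between tasks.

Given features $f(x)$ and $V_0\succ0$, the *greedy design* picks $x_i$ to maximize $\|f(x)\|_{V_{i-1}^{-1}}$ and sets $V_i=V_{i-1}+f(x_i)f(x_i)^\top$. Let $I_n=\log(\det V_n/\det V_0)$. The determinant lemma gives $n\log(1+\max_x\|f(x)\|^2_{V_n^{-1}})\le I_n$. Hence
$$\max_x\|f(x)\|_{V_n^{-1}}^2\le2I_n/n\qquad\text{whenever }I_n\le n.\tag{4}$$

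The next lemma combines the two-level ridge penalty of [20] with the robustness of elimination observed in [21].

**Lemma 3.4.** Suppose a task has mean rewards $f(x)^\top(w,v)\in[-1,1]$, where $f$ is known and continuous and $\|f\|\le1$. Suppose $w\in\mathbb R^p$ with $p\le d$ and $\|w\|\le N$, and let $\zeta=\|v\|$ be unknown.

There is an elimination procedure such that, with probability $1-(TN)^{-2}$, every action surviving after $n\le N$ rounds has gap $\lesssim p/\sqrt n+\zeta$. If $\zeta=0$, an optimal action survives.

*Proof.* Phase $i$ plays the greedy design of length $n_i=2^i\lceil Cp\Lambda\rceil$ on the survivors, with $V_0=\operatorname{diag}(N^{-2}I_p,\ (n_i/p)I)$. Fischer's determinant inequality gives $I_{n_i}\le p\log(1+n_iN^2)+p\le Cp\Lambda$.

By the self-normalized bound [18, Theorem 1], the ridge estimate from this phase has $V_{n_i}$-norm error at most $C\sqrt{p\Lambda}+\zeta\sqrt{n_i/p}$. By (4), all surviving means are estimated within $\Delta_i+\xi$, where $\Delta_i=Cp\Lambda/\sqrt{n_i}$ and $\xi=C\sqrt\Lambda\,\zeta$.

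Keep the actions whose estimates are within $2\Delta_i$ of the largest. The best surviving mean falls by at most $2\xi$ per phase. All survivors of phase $i$ therefore have gap at most $4\Delta_i+2i\xi$. During the first phase, the trivial gap bound 2 suffices. ∎

**Theorem 3.5.** For arbitrary compact action sets in the unit ball, a policy with one preset refresh has $\mathbb E\,\mathcal R\lesssim T\rho_1$.

*Proof.* Take $\rho=\rho_1$ in (2), and let $n=\lceil C\Lambda N_1\rceil$. Each task first runs Lemma 3.4 for $n$ rounds with $p=d$ and $\zeta=0$. Its survivors include an optimal action and have gaps $\lesssim\min\{1,d/\sqrt{N_1}\}=\rho/N_1$.

The task then plays a greedy design of length $n$ on its survivors twice, with $f(x)=x$ and $V_0=I/T$. The regret so far is $\lesssim\rho$ per task. If the horizon has ended, we are done. Otherwise $N\le N_2=\rho/\varepsilon_1$.

Let $V_t$ be the design matrix of task $t$. By (4), its survivors satisfy $\|x\|^2_{V_t^{-1}}\le\kappa^2:=d/N_1$. The two passes give two copies of $V_t^{-1/2}\sum_ix_iy_i$, namely $\mu_t+z_t$ and $\mu_t+z_t'$, where
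$$\mu_t=A_t\theta_t,\qquad A_t=V_t^{1/2}-V_t^{-1/2}/T.$$
Given the designs, all the vectors $z_t,z_t'$ are independent and sub-Gaussian.

Let $\mathcal B$ be a $(TN)^{-1}$-net of the $d\times r$ matrices of norm at most one, with $\log|\mathcal B|\le Cdr\Lambda$. Let $P_t(B)$ project onto the range of $A_tB$, and put $\operatorname{err}(B)=\sum_t\|(I-P_t(B))\mu_t\|^2$. Some $B\in\mathcal B$ has $\operatorname{err}(B)\le1$.

At the refresh, choose $\widehat B\in\mathcal B$ to maximize $\sum_t\langle\mu_t+z_t,P_t(B)(\mu_t+z_t')\rangle$. Up to a term free of $B$, this objective equals
$$-\operatorname{err}(B)-\sum_t\langle(I-P_t(B))\mu_t,\ z_t+z_t'\rangle+\sum_t\langle z_t,P_t(B)z_t'\rangle.$$
For a projector $P$ of rank at most $r$ and $|s|<1$,
$$\mathbb Ee^{s\langle z_t,Pz_t'\rangle}\le\mathbb Ee^{s^2\|Pz_t\|^2/2}\le(1-s^2)^{-r/2}.$$
Take a union bound over $\mathcal B$. With probability $1-1/(TN)$, the first sum has magnitude at most $\operatorname{err}(B)/2+Cdr\Lambda$, and the second at most $C\Lambda(dr+r\sqrt{dT})$. Thus $\operatorname{err}(\widehat B)\lesssim dr+r\sqrt{dT}$.

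Finally, each task runs Lemma 3.4 on its survivors with $p=r$. The features are $V_t^{-1/2}x/\kappa$, and the parameter $\kappa V_t^{1/2}\theta_t$ is split along $P_t(\widehat B)$ and its complement. Since $\|V_t^{1/2}\theta_t-\mu_t\|^2\le1/T$, the residual norms $\zeta_t$ satisfy
$$\sum_t\zeta_t^2\le2\kappa^2\big(\operatorname{err}(\widehat B)+1\big)\lesssim\frac{T(a^2+ra\sqrt D)}{N_1}\le2T\varepsilon_1^2.$$
The remaining regret is $\lesssim rT\sqrt N+N\sum_t\zeta_t\lesssim T\rho$. The failure events contribute $O(1)$. ∎

**Remark:** Unlike Algorithm 1, this policy searches a net and is not computationally efficient.

## 4. Lower Bounds

Let $G\in\mathbb R^{d\times r}$, $W=[w_1\cdots w_T]\in\mathbb R^{r\times T}$ and the noises have independent standard Gaussian entries. The *prior of scale $\varepsilon$* is
$$\theta_t=\gamma Gw_t,\qquad\gamma=\varepsilon/\sqrt{dr}.$$
Up to scaling and orthonormalization, this is the ensemble used in the simulations of [1]. We impose the constraint $\|\theta_t\|\le1$ at the end.

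### 4.1 Directions Learned per Refresh

Fix a policy with preset times $0=n_0<n_1<\dots<n_{k+1}$, the last being its horizon, and condition on its seed. Let $\mathcal H_j$ denote all rewards through round $n_j$. Define
$$u_t(n)=\sum_{i\le n}\eta_{i,t}x_{i,t},\qquad V_t(n)=\sum_{i\le n}x_{i,t}x_{i,t}^\top,\qquad S_j=\frac1{Tn_j}\sum_tV_t(n_j),$$
with $S_0=0$. Note that $\operatorname{tr}S_j\le1$. For thresholds $\alpha_j\ge1$, set
$$\Phi_j=(I+G^\top S_jG/\alpha_j)^{-1},\qquad f_j=\operatorname{tr}(I-\Phi_j).$$
Thus $f_j$ is a smoothed count of the latent directions whose squared overlap with the actions exceeds $\alpha_j$.

Once the rewards through round $n$ are fixed, the actions are fixed. The joint log-density of $G$, $W$ and these rewards therefore has gradients
$$\nabla_G=-G+\gamma\sum_tu_t(n)w_t^\top,\qquad\nabla_{w_t}=-w_t+\gamma G^\top u_t(n).\tag{5}$$
Let $\Gamma_j=\mathbb E[\gamma\sum_tu_t(n_j)w_t^\top\mid G,\mathcal H_j]$ be the score of the pooled data with respect to $G$.

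**Lemma 4.1.** The quantity $J_j=\mathbb E\|\Gamma_j\Phi_j^{1/2}\|_F^2$ satisfies
$$J_j\le C\Lambda^2\,rT\gamma^2n_j\min\{1,\ \gamma^2n_j\alpha_j\}.$$

*Proof.* Jensen's inequality and orthogonality of martingale increments give $J_j\le rT\gamma^2n_j$.

For the second bound, integrate by parts in $w_t$, using (5) and $\partial u_t/\partial w_t=-\gamma V_tG$. This gives
$$\Gamma_j=\gamma^2\,\mathbb E[\Xi G\mid G,\mathcal H_j],\qquad\Xi=\sum_t\big(u_t(n_j)u_t(n_j)^\top-V_t(n_j)\big).$$
Hence $J_j\le\gamma^4\,\mathbb E\|\Xi G\Phi_j^{1/2}\|_F^2$.

Order the pairs $i=(n,t)$ with $n\le n_j$ lexicographically. Use the filtration generated by $G$, $W$ and the successive noises. With $b=\alpha_jTn_j$, put
$$\Psi_i=\Big(I+b^{-1}\sum_{i'\le i}G^\top x_{i'}x_{i'}^\top G\Big)^{-1},\qquad\pi_i=x_i^\top G\Psi_iG^\top x_i.$$
The matrices $\Psi_i$ are predictable, decreasing, and end at $\Phi_j$. So every square-integrable matrix martingale $Y_i$ starting at zero satisfies
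$$\mathbb E\|Y_i\Psi_i^{1/2}\|_F^2\le\sum_{i'\le i}\mathbb E\|(Y_{i'}-Y_{i'-1})\Psi_{i'}^{1/2}\|_F^2.\tag{6}$$
The determinant lemma also gives
$$\sum_i\pi_i\le b\log\det\Phi_j^{-1}\le br\log(1+\|G\|^2).$$

At $i=(n,t)$, write $u=u_t(n-1)$. The increment of the martingale ending at $\Xi G$ is
$$\eta_ix_i\,u^\top G+\big(\eta_iu+(\eta_i^2-1)x_i\big)x_i^\top G.$$
Its $\Psi_i$-weighted conditional second moment is at most $2u^\top G\Psi_iG^\top u+2(\|u\|^2+2)\pi_i$.

Applying (6) to $u_t^\top G$ gives $\mathbb E\,u^\top G\Psi_iG^\top u\le\sum_{n'<n}\mathbb E\,\pi_{(n',t)}$. Applying it to $\Xi G$ then gives
$$\mathbb E\|\Xi G\Phi_j^{1/2}\|_F^2\le\mathbb E\Big[\big(6n_j+2\max_{n,t}\|u_t(n)\|^2\big)\,br\log(1+\|G\|^2)\Big].$$

As in [22], $e^{-s^2n/2}\cosh(s\|u_t(n)\|)$ is a supermartingale. Indeed, $z\mapsto\cosh\sqrt z$ is convex, so the worst increment is parallel to $u_t$. It follows that $\Pr(\max_{n\le n_j}\|u_t(n)\|\ge v\mid G)\le2e^{-v^2/(2n_j)}$. Therefore $\mathbb E[\max_{n,t}\|u_t(n)\|^2\mid G]\le C\Lambda n_j$.

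Since $\mathbb E\log(1+\|G\|^2)\le\log(1+dr)$, we conclude that $J_j\le C\Lambda^2\gamma^4n_jbr$. ∎

**Lemma 4.2.** Let $\delta\in(0,1)$ and $\beta=C\Lambda^2/\delta^2$. Set $\alpha_0=1$ and
$$\alpha_{j+1}=\beta\Big(1+\gamma^2n_{j+1}+\frac Tr\,\gamma^2n_j\min\{1,\gamma^2n_j\alpha_j\}\Big).\tag{7}$$
Then $\mathbb Ef_j\le2j\delta r$ for all $j\le k+1$. If also $\alpha_{k+1}\le D$, then
$$\mathbb E\sum_t\sum_{n\le n_{k+1}}|x_{n,t}^\top\theta_t|\le C\sqrt{(k+1)\delta}\;Tn_{k+1}\,\varepsilon.$$

*Proof.* Fix $j\le k$. Write $\Phi=\Phi_j$, $S=S_{j+1}$, $\mu=\delta r$, and
$$H=G\Phi^{1/2},\qquad L=(I+\mu S)^{-1},\qquad A=SL,\qquad\xi=\operatorname{tr}(H^\top AH).$$
Then $\operatorname{tr}A\le1$, $\|AH\|_F\le\sqrt{\xi/\mu}$ and $LSL\preceq A$. Integrating the vector field $F=AG\Phi$ by parts in $G$, with (5), gives
$$\mathbb E\,\xi=\mathbb E\operatorname{div}_GF+\mathbb E\langle\Gamma_j,F\rangle+\sum_t\mathbb E\langle\Delta_t,F\rangle.\tag{8}$$
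Here $\Delta_t$ is $\gamma u_t(n_{j+1})w_t^\top$ minus its conditional mean given $(G,\mathcal H_j)$. We bound the three terms in turn.

*The divergence.* With $\widetilde S=S_j/\alpha_j$, direct differentiation gives
$$\operatorname{div}_GF=\operatorname{tr}A\,\operatorname{tr}\Phi-\langle AG\Phi,\widetilde SG\Phi\rangle-\langle AH,\widetilde SH\rangle\operatorname{tr}\Phi.$$
Since $H^\top\widetilde SH=I-\Phi$ and $\operatorname{tr}\widetilde S\le1$, we have $\|\widetilde SH\|_F\le1$. Hence $\operatorname{div}_GF\le r+2r\sqrt{\xi/\mu}$.

*The pooled data.* By Cauchy–Schwarz, $\mathbb E\langle\Gamma_j,F\rangle\le\sqrt{J_j\,\mathbb E\xi/\mu}$.

*The local data.* Given $(G,\mathcal H_j)$, the posterior of $W$ factors over tasks. No information passes between tasks before round $n_{j+1}$. So the pairs consisting of $w_t$ and the new trajectory of task $t$ are conditionally independent.

Let $S^{(t)}=V_t(n_{j+1})/(Tn_{j+1})$. Define $A^{(-t)}$ and $L^{(-t)}$ by using $S-S^{(t)}$ in place of $S$. Then
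$$\mathbb E\langle\Delta_t,A^{(-t)}G\Phi\rangle=0,\qquad A-A^{(-t)}=L^{(-t)}S^{(t)}L.$$
We have $\|S^{(t)}\|\le1/T$ and $\mathbb E\|\Delta_t\|_F^2\le r\gamma^2n_{j+1}$. Using $\sum_tLS^{(t)}L\preceq A$, we get
$$\sum_t\mathbb E\langle\Delta_t,F\rangle\le T^{-1/2}\sum_t\mathbb E\,\|\Delta_t\|_F\,\|(S^{(t)})^{1/2}LH\|_F\le\sqrt{r\gamma^2n_{j+1}\,\mathbb E\xi}.$$

*Growth of the potential.* The inequality $z\le r+B\sqrt z$ implies $z\le2r+B^2$. Thus (8), Lemma 4.1 and (7) give
$$\mathbb E\,\xi\le2r+3\big(4r^2/\mu+J_j/\mu+r\gamma^2n_{j+1}\big)\le\tfrac12\delta r\,\alpha_{j+1}.$$

Fewer than $\mu$ eigenvalues of $S$ exceed $1/\mu$. So $S\preceq2A+S'$ for some $S'\succeq0$ of rank at most $\mu$. For $X,Y\succeq0$, the matrix $\phi(X+Y)-\phi(X)$ lies between $0$ and $I$ and has rank at most $\operatorname{rank}Y$. Also $\phi(X)\preceq X$. Since $I-\Phi_{j+1}=\phi(G^\top SG/\alpha_{j+1})$, these facts give
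$$f_{j+1}\le f_j+\operatorname{tr}\big(\Phi\,(I-\Phi_{j+1})\big)\le f_j+2\xi/\alpha_{j+1}+\mu.$$
Taking expectations proves $\mathbb Ef_{j+1}\le\mathbb Ef_j+2\delta r$.

*The reward.* Now let $\Phi=\Phi_{k+1}$ and $f=f_{k+1}$. Split $w_t=\Phi w_t+(I-\Phi)w_t$. We have $\operatorname{tr}(\Phi G^\top S_{k+1}G\Phi)\le\alpha_{k+1}f$ and $\|I-\Phi\|_F^2\le f$. Cauchy–Schwarz gives
$$\frac1{Tn_{k+1}}\sum_{t,n}|x_{n,t}^\top\theta_t|\le\gamma\big(\sqrt{r\alpha_{k+1}}+\|G\|\big)\frac{\|W\|}{\sqrt T}\sqrt f.$$
Here $r\alpha_{k+1}\le d$, and $G,W$ are independent with $\mathbb E\|G\|^2\le Cd$ and $\mathbb E\|W\|^2\le CT$. The expectation is therefore at most $C\gamma\sqrt{d\,\mathbb Ef}\le C\varepsilon\sqrt{(k+1)\delta}$. ∎

### 4.2 Regret Lower Bound

For $k\le K$ and $1\le N_1\le\dots\le N_{k+1}\le N$, define the event
$$\mathcal E_k=\{\tau_j\le N_j\text{ for all }j\le k,\ \ \tau_{k+1}\ge N_{k+1}\}.$$
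Events of this kind were used for adaptive batch sizes in [7].

**Lemma 4.3.** For $\zeta\in(0,1)$, there is $\Pi=(C\Lambda/\zeta)^C$ with the following property. Suppose $D\ge\Pi$ and $\varepsilon\le\min\{d/\sqrt{N_{k+1}},\ \varepsilon_k\}/\Pi$. Under the prior of scale $\varepsilon$, every monitored policy satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal E_k}\sum_t\sum_{n\le\lceil N_{k+1}\rceil}|x_{n,t}^\top\theta_t|\Big]\le\zeta\,TN_{k+1}\,\varepsilon.$$

*Proof.* We simulate the policy by a preset one with blocks of lengths $\lceil N_1\rceil,\dots,\lceil N_{k+1}\rceil$. In block $j$, each task continues the simulated run from time $\tau_{j-1}$ as if no further refresh occurred. It plays zero beyond the simulated horizon.

At the end of block $j\le k$, the pooled data reveal whether $\tau_j\le N_j$. If so, the simulated rounds after $\tau_j$ are discarded. If not, all tasks play zero from then on.

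The noises are i.i.d., so the retained rounds can be coupled with the original run. On $\mathcal E_k$, its first $\lceil N_{k+1}\rceil$ rounds all occur in the simulation. The preset times satisfy $n_j\le2\Lambda N_j$. By Lemma 4.2 with $\delta=c\zeta^2/\Lambda^3$, it suffices to prove $\alpha_{k+1}\le D$.

Put $\beta'=4\Lambda^2\beta$, $N_0=0$ and $g_j=(N_j\varepsilon^2/(ra))^2$. Then (7) gives
$$\alpha_{j+1}\le\beta'\big(1+\gamma^2N_{j+1}+\min\{DN_j\varepsilon^2/a^2,\ g_j\alpha_j\}\big).$$
Choose $\Pi\ge4\beta'$. Since $\gamma^2N_{k+1}\le D/\Pi^2$, we have $\beta'(1+\gamma^2N_{k+1})\le D/2$. This settles $k=0$. If $\varepsilon_k^2=a^2/N_k$, the first term in the minimum gives $\alpha_{k+1}\le D/2+\beta'D/\Pi^2\le D$.

Otherwise the second term attains the maximum in (1). Taking $l=1$ there shows that $a^2\le N_k\varepsilon_k^2\le ra\sqrt D$. So $a\le r\sqrt D$, which gives $N_k\varepsilon_k^2\le dr$ and $\gamma^2N_k\le1$. Moreover, (1) gives $g_{k-l+1}\cdots g_k\le D\,\Pi^{-4l}$ for every $l\le k$. Unrolling the recursion,
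$$\alpha_{k+1}\le\frac D2+2\beta'D\sum_{l\ge1}(\beta'/\Pi^4)^l\le D.\qquad∎$$

**Theorem 4.4.** On the unit ball with Gaussian noise:

(a) Every $K$-refresh policy with preset times has worst-case expected regret $\gtrsim T\rho_K$. If $r\ge K+1$, the same holds for monitored times.

(b) For every $r$ and $K\ge1$, every monitored policy has worst-case expected regret
$$\gtrsim T\sqrt N\,\big(r+a+\sqrt{ra}\,D^{1/(4K)}\big).$$

*Proof.* Every policy has worst-case regret at least
$$cT\sqrt N\,(r+a).\tag{9}$$
This is the known bound of [2, 4]. It follows from the proof of [23, Theorem 24.2], which gives a prior with Bayes regret $cp\sqrt n$ on the $p$-dimensional ball for $n\ge p^2$. Apply that prior independently to $T$ tasks in a fixed $r$-dimensional subspace, or to $r$ groups of $\lfloor T/r\rfloor$ identical tasks in $\mathbb R^d$.

Take $\zeta=c/\Lambda^3$ with $c$ small, and $\Pi$ from Lemma 4.3. If $D<\Pi$, then (9) implies both claims. Assume $D\ge\Pi$.

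Under the prior of scale $\varepsilon$, the norm $\|\theta_t\|$ has the law of $\varepsilon\chi_r\chi_d/\sqrt{rd}$, with independent chi variables. For $\varepsilon\le1/\Pi$, the event $\mathcal G=\{\max_t\|\theta_t\|\le1\}$ therefore has probability at least $1/2$. Also $\Pr(\|\theta_t\|\le s^2\varepsilon)\le4s$ for $s>0$. Taking $s=\Pr(\mathcal A)/8$ shows that
$$\mathbb E[\mathbf 1_{\mathcal A}\|\theta_t\|]\ge\Pr(\mathcal A)^3\varepsilon/128\qquad\text{for every event }\mathcal A.$$

Suppose Lemma 4.3 applies and $\Pr(\mathcal E_k\cap\mathcal G)\ge1/(2\Lambda)$. Instantaneous regrets are nonnegative, so the worst-case regret is at least
$$\mathbb E[\mathbf 1_{\mathcal E_k\cap\mathcal G}\,\mathcal R]\ge\big(2^{-10}\Lambda^{-3}-\zeta\big)TN_{k+1}\varepsilon\gtrsim TN_{k+1}\varepsilon.\tag{10}$$

*Part (a), preset times.* By (9), we may assume $\rho_K>r\sqrt N$. The grid (2) with $\rho=\rho_K$ then has $N_{K+1}=N$, so $\mathcal E_0,\dots,\mathcal E_K$ cover the probability space. Put $e_k=\rho_K/N_{k+1}$. By (2),
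$$e_k\le\min\{1,\ d/\sqrt{N_{k+1}},\ \varepsilon_k\}.$$
For preset times, some $\mathcal E_k$ is certain. Apply (10) with $\varepsilon=e_k/\Pi$.

*Part (a), monitored times.* We place all the scales in one instance. Form groups $0,\dots,K$ of $T'=\lfloor T/(K+1)\rfloor$ tasks each, and give leftover tasks the parameter zero. Give group $k$ an independent prior of rank $r'=\lfloor r/(K+1)\rfloor$ and scale $e_k/(3\Lambda\Pi)$. The total rank is at most $r$.

Replacing $(r,T)$ by $(r',T')$ does not decrease $D$, and it decreases $\varepsilon_k^2$ by a factor of at most $3\Lambda$. So each group satisfies the hypotheses of Lemma 4.3.

Some $k$ has $\Pr(\mathcal E_k\cap\mathcal G)\ge1/(2\Lambda)$. Regard the parameters and noises of the other groups as part of the seed. The policy then restricts to a monitored policy on group $k$. Applying (10) to that group gives regret $\gtrsim T'\rho_K\gtrsim T\rho_K$.

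*Part (b).* Take $N_1=\dots=N_{K+1}=N$, so that $\mathcal E_K$ is certain. The number $e=\sqrt{ra/N}\,D^{1/(4K)}$ is at most $\min\{1,d/\sqrt N,\varepsilon_K\}$. Apply (10) with $\varepsilon=e/\Pi$, and combine with (9). ∎

**Remark:** Theorems 3.3 and 4.4 give $\mathcal R_K^\star=\widetilde\Theta(T\rho_K)$. The prior in part (b) does not depend on the policy, so that bound holds even when the learner knows the signal scale.

## 5. Evaluation of the Rate

**Corollary 5.1.** Let $N\ge d^4$ and $D>1$, and write $T=rD^{2+g}$ with $g\ge-2$. Define $b_1=2$ and
$$b_{k+1}=\frac12\max\Big\{b_k-g,\ \ \min_{1\le l\le k}\frac{\frac12+b_k+\dots+b_{k-l+1}}{l}-\frac g2\Big\}.$$
Then
$$\mathcal R_K^\star=\widetilde\Theta\big(rT\sqrt N\;D^{\max\{0,\,b_{K+1}\}/2}\big).$$
For $K=1$ this is the rate stated in the abstract. It is also the worst-case minimax rate over all compact action sets in the unit ball.

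*Proof.* For $\rho\ge r\sqrt N\ge d^2$, induction in (1) and (2) gives $N_k=(\rho/r)^2D^{-b_k}$ with $b_k\le2$. Solving $N_{K+1}\ge N$ gives $\rho_K$. For $K=1$, substitute $b_2=\max\{1-g/2,\ (5-g)/4\}$. The last claim follows from Theorems 3.5 and 4.4. ∎

For $1\le g\le5$, the recursion gives
$$b_2=\frac{5-g}4,\qquad b_3=\frac{7-3g}8,\qquad b_4=\frac{11-7g}{16},\qquad b_5=\frac{33-29g}{64}.$$
Their zeros give the middle column below. The recursion at $g=0$ gives the last column.

| Refreshes | Tasks needed for regret $\widetilde O(rT\sqrt N)$ | Regret divided by $rT\sqrt N$ at $T=rD^2$ |
|---|---|---|
| 1 | $rD^{7}$ | $D^{5/8}$ |
| 2 | $rD^{13/3}$ | $D^{7/16}$ |
| 3 | $rD^{25/7}$ | $D^{21/64}$ |
| 4 | $rD^{91/29}$ | $D^{65/256}$ |
| unlimited | $rD^{2}$ | $1$ |

**Corollary 5.2.** For all $K$,
$$\rho_K\le(r+a)\sqrt N\,D^{11/(K+2)}.$$
Thus $\lceil\log D\rceil$ refreshes attain the unrestricted minimax rate $\widetilde\Theta(rT\sqrt N+d\sqrt{rTN})$.

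Suppose further that $T=\lceil d^2/r\rceil$, $r\le d^{1-c}$ and $N\le d^C$. Then regret within a polylogarithmic factor of this rate is attainable if and only if $K=\Omega(\log d/\log\log d)$, for both preset and monitored times.

*Proof.* Take $\rho=(r+a)\sqrt N$. We show by induction that $N_j\ge ND^{-11/(j+1)}$. This holds for $j=1$, since $N_1\ge N/D^2$. Choosing $l=\lceil(k+1)/4\rceil$ in (1) gives
$$\varepsilon_k^2\le\frac{(r+a)^2}N\,D^{\frac2{k+1}+\frac{44}{3k+4}}\le\frac{(r+a)^2}N\,D^{\frac{22}{k+2}}.$$
The inequality $N_{k+1}\ge\rho/\varepsilon_k$ completes the induction.

Multiplying $\rho$ by $s\ge1$ multiplies $N_{K+1}$ by at least $s$. This proves the bound on $\rho_K$. The remaining claims follow from Theorem 3.3, (9) and Theorem 4.4(b). ∎

## 6. Conclusion

We determined the minimax regret of multi-task linear bandits on the unit ball as a function of the number of representation updates, and gave an efficient algorithm that attains it. For a single update, the same rate is the worst case over all fixed action sets. Freezing costs a polynomial factor in $d/r$ that no estimator or confidence set can remove, while logarithmically many refreshes remove it on the ball.

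Three questions are not settled here: the exact rate for general action sets when $K\ge2$, an efficient version of Theorem 3.5, and the exact rate for monitored times when $r\le K$.
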